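\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\E{\mathrm E}
\def\veps{\varepsilon}
\def\lam{\lambda}
\def\um{\underline m}
\def\argmin{\mathop{\rm argmin}}

\begin{document}

\begin{center}
\textbf{\large Sticky Variable Selection by Convex Programming\\ under a Residual Sparse Riesz Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
A selection rule is sticky if its success is governed by least squares $z$-scores and their correlations, and not by the raw correlations among predictors. We construct such rules by convex programming, for $s$-sparse regression with normal errors of known variance. Only the null predictors, after the true predictors have been projected out, must satisfy a sparse Riesz condition. The true predictors may be arbitrarily close to collinear. Let $\psi$ be the smallest absolute mean of the $z$-score of a true predictor over correct models of size at most $n$. Let $\varrho\le s$ bound the largest eigenvalue of the correlation matrix of these scores. For Gaussian designs with unknown covariance, and with tuning that uses $s$, $\varrho$ and the Riesz constants, the support is recovered if $n\gtrsim s^2\log p$ and $\psi\gtrsim\sqrt{\log p}$, or if $n\gtrsim s\varrho\log p$ and $\psi\gtrsim\varrho\sqrt{\log p}$. For $p\ge s^3$, a matching lower bound for low-degree polynomial tests gives evidence that efficient methods cannot do better. When the covariance is an arbitrary $h$-factor component plus a matrix that is well conditioned up to unknown column scales, we obtain prediction error of order $\sigma^2(s\log p+h)/n$ once $n\gtrsim\{s+h+\min(s,h)^2\}\log p$.

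\medskip\noindent
\textit{Some key words.} Collinearity; Confidence interval; Hidden factor; Ideal estimator; Low-degree polynomial; Stickiness; Variable selection.

\section{Introduction}

Suppose that a response $y\in\R^n$ and predictors $X=(x_1,\ldots,x_p)$ are related by
\begin{equation}\label{model}
y=X\beta+\veps,\qquad \veps\sim N(0,\sigma^2I_n).
\end{equation}
The support $S$ of $\beta$ has at most $s$ elements, and $p\ge2$ may be much larger than $n$. We call the predictors in $S$ signals and the others nulls. Throughout, $\sigma$ and the bound $s\ge1$ are known.

Huang, Ma, Zhang and Zhou (2013) proposed a benchmark for inference in this model. Their \emph{ideal estimator} of $\beta_j$ is the least squares coefficient of $x_j$ in the model $S\cup\{j\}$. The law of the ideal $z$-scores depends only on their means, called signal strengths, and on correlations between residuals of predictors. This led them to the notion of \emph{stickiness}: a predictor with enough signal strength should be found even if it is highly correlated with others. They supported this by simulation. Their theorems, however, assume a sparse Riesz condition on the design and a lower bound on all nonzero coefficients, and the first of these limits the very correlations that stickiness is meant to tolerate. We ask whether a computationally feasible rule can be sticky, and at what cost.

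The standard theory of penalized regression rests on lower bounds for sparse or restricted eigenvalues of the normalized Gram matrix (Zhang and Huang (2008), Bickel, Ritov and Tsybakov (2009), C.-H. Zhang (2010)). Its guarantees deteriorate as the signals approach collinearity. Remedies under various other design conditions include tilting (Cho and Fryzlewicz (2012)), preconditioning (Jia and Rohe (2012)), variable swapping (Vats and Baraniuk (2013)) and factor adjustment (Fan, Ke and Wang (2020)). Some condition appears unavoidable for efficient methods (Zhang, Wainwright and Jordan (2014)).

A second line of work changes the scale of the predictors. Juditsky and Nemirovski (2011a,b) gave verifiable conditions for $\ell_1$ recovery, estimators built from them, and a way to optimize the weights of the $\ell_1$ norm. The work closest to ours is that of Kelner, Koehler, Meka and Rohatgi (2024). For Gaussian designs with latent factors, they learn a scale for each predictor by regressing it on the others, and then run a rescaled Lasso. Their guarantee concerns prediction, and its sample complexity is quadratic in $s$. They also gave evidence, based on a negatively spiked covariance, that a quadratic cost is unavoidable in the worst case; see also Buhai, Ding and Tiegel (2024).

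We use the rescaling idea of these authors. Our main observation is that the best scales, computed from $X$ alone, match the inverse standard errors of least squares in unknown correct models, in units of $1/\sigma$. This has three consequences.

First, when the partial correlations involving nulls are sufficiently small, all $p$ ideal estimators can be reproduced to a negligible fraction of their standard errors. No minimum signal condition is needed, and the signal columns need only be linearly independent.

Second, stickiness holds under a sparse Riesz condition on the null residuals alone. For Gaussian designs, convex programming recovers $S$ when
\begin{equation}\label{regions}
\{n\gtrsim s^2\log p,\ \ \psi\gtrsim\sqrt{\log p}\}\quad\mbox{or}\quad
\{n\gtrsim s\varrho\log p,\ \ \psi\gtrsim\varrho\sqrt{\log p}\}.
\end{equation}
Here $\psi$ is the least signal strength and $\varrho$ bounds the largest eigenvalue of the correlation matrix of the signal $z$-scores, both taken over correct models of size at most $n$. For $p\ge s^3$ we prove a lower bound for low-degree polynomials that matches (\ref{regions}), including the logarithms.

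Third, suppose that the sparse Riesz condition holds after $h$ unknown factors are removed and the columns are rescaled. For Gaussian designs with $h\le s$, we obtain the rate $\sigma^2s\log p/n$ from $n\gtrsim(s+h^2)\log p$ observations. Thus the quadratic cost attaches to the number of factors, and it affects only the required sample size.

Section 2 describes the procedures. Section 3 gives their properties for fixed designs. Section 4 treats Gaussian designs, the lower bound and some examples. Section 5 discusses limitations, and the Appendix contains the proofs.

\section{Method}

For vectors $u,v\in\R^p$, write $uv$ for their coordinatewise product, and $v_A$ for the vector equal to $v$ on $A$ and zero elsewhere. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$ and $Q_V=I-P_V$. For an index set $A$, the symbols $P_A,Q_A$ refer to the span of $X_A=(x_j:j\in A)$. Fix $0<\alpha<1$ and put
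\[
\tau=\sigma\sqrt{2\log(p/\alpha)}.
\]

\subsection{Learning the signal multipliers}

Given $\lam>0$, call $u\in[0,\infty)^p$ \emph{admissible} if there are scores $r_1,\ldots,r_p\in\R^n$ with
\begin{equation}\label{adm}
\|r_j\|\le1,\qquad r_j'x_j=u_j,\qquad |r_j'x_k|\le\lam u_k\quad(k\ne j).
\end{equation}
We verify in the Appendix that this is equivalent to
\begin{equation}\label{dual}
u_j|v_j|\le\|Xv\|+\lam\sum_{k\neq j}u_k|v_k|\quad\mbox{for all $j$ and all $v\in\R^p$}.
\end{equation}
The admissible vectors form a compact set containing zero. The set is closed under coordinatewise maxima: for each $j$, use the score of the vector with the larger $j$th entry. It therefore has a greatest element.

From now on, $u$ denotes this greatest element and $r_1,\ldots,r_p$ are scores for it. They are found by maximizing $\sum_ju_j$ subject to (\ref{adm}). This is one second-order cone program, and it does not involve $y$.

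\subsection{Confidence intervals and selection}

Let $\mathcal B=\{b:\max_j|r_j'(y-Xb)|\le\tau\}$. Define
\begin{equation}\label{onestep}
\check b\in\argmin_{b\in\mathcal B}\|ub\|_1,\qquad
\hat\beta_j=u_j^{-1}r_j'\Big(y-\sum_{k\ne j}x_k\check b_k\Big).
\end{equation}
A minimizer over an empty $\mathcal B$ is taken to be zero. The first step follows Juditsky and Nemirovski (2011b). The second is a bias correction of the kind used by Zhang and Zhang (2014) and Javanmard and Montanari (2014).

With $\eta=\lam s$, form the intervals
\begin{equation}\label{ci}
\hat\beta_j\pm(1+8\eta)\tau/u_j,\qquad 1\le j\le p,
\end{equation}
using the whole line if $u_j=0$. Let $\hat S$ consist of the indices whose interval excludes zero.

\subsection{Semi-penalized estimation}

The intervals require $\lam s$ to be small. Two other estimators will work with larger $\lam$. Given $\gamma,\theta>0$, start from $T=\emptyset$ and repeat $\lfloor\log_2s\rfloor+1$ times the update
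\begin{equation}\label{iter}
b\in\argmin_b\Big\{\tfrac12\|y-Xb\|^2+\gamma\sum_{k\notin T}u_k|b_k|\Big\},\qquad
T\leftarrow\{j:u_j|b_j|>\theta\}.
\end{equation}
Call the final set $\hat T$. This is the multi-stage relaxation of T. Zhang (2013) with the learned weights. For prediction we use
\begin{equation}\label{pred}
\hat b\in\argmin_{b\in\mathcal B}\Big\{\tfrac12\|y-Xb\|^2+\gamma\|ub\|_1\Big\}.
\end{equation}

All these programs are convex and have size polynomial in $n$ and $p$. As is customary for Lasso-type methods, we treat them as solved exactly.

\section{Theoretical properties}

In this section $X$ is fixed. Its columns need not be normalized.

\subsection{Idealness property}

The error guarantee needs no assumption on the design.

\begin{theorem}\label{T1}
Suppose that $\eta=\lam s\le1/4$. For every $X$ and every $s$-sparse $\beta$, with probability at least $1-\alpha$,
\[
|r_j'\veps|\le\tau\quad\mbox{and}\quad
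|u_j(\hat\beta_j-\beta_j)-r_j'\veps|\le8\eta\tau\quad\mbox{for all $j$ with $u_j>0$}.
\]
On this event all intervals (\ref{ci}) cover their coefficients, and
$\{j:u_j|\beta_j|>6\tau\}\subseteq\hat S\subseteq S$.
\end{theorem}

In particular, the false discovery rate of $\hat S$ is at most $\alpha$. Its power depends on how large the $u_j$ are.

Let $S_j=S\setminus\{j\}$. The signal multiplier, the ideal score and the ideal estimator are
\[
m_j=\|Q_{S_j}x_j\|,\qquad \tilde r_j=Q_{S_j}x_j/m_j,\qquad \tilde\beta_j=\tilde r_j'y/m_j.
\]
The ideal $z$-scores $\tilde r_j'y/\sigma$ have means $m_j\beta_j/\sigma$ and correlations $\tilde r_j'\tilde r_k$.

\begin{theorem}\label{T2}
Suppose that (a) $m_j>0$ for all $j$; (b) $\eta=\lam s\le1/4$; and (c) $|\tilde r_j'x_k|\le\lam m_k$ for all $k\notin S$ and $j\ne k$. Then $m\le u\le m/(1-\eta)$, and with probability at least $1-2\alpha$,
\[
\max_{j\le p}\,m_j|\hat\beta_j-\tilde\beta_j|\le7\sqrt\eta\,\tau.
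\]
\end{theorem}

For a null $j$, condition (c) bounds the correlation of two ideal $z$-scores. For a signal $j$, it bounds $|\rho|/\sqrt{1-\rho^2}$, where $\rho$ is the partial correlation of $x_j$ and $x_k$ given $S_j$. It says nothing about pairs of signals or the size of $\beta$. If $\alpha\to0$ and $\eta\log(p/\alpha)\to0$, all $p$ estimators are simultaneously equivalent to the ideal ones.

\subsection{Stickiness}

We now allow residual correlations of constant order.

\medskip\noindent
\textbf{Condition R$(V,d,\kappa)$.} Here $V$ is a subspace of $\R^n$, $d$ is a positive integer and $\kappa\ge1$. There is $w\in[0,\infty)^p$ such that
\begin{equation}\label{R}
\|wv\|^2\le\|Q_VXv\|^2\le\kappa\|wv\|^2\quad\mbox{for all $v$ with at most $2d$ nonzero entries}.
\end{equation}

Neither $V$ nor $w$ is known. Under this condition we always use
\begin{equation}\label{tune}
\lam=\sqrt{2\kappa/d},\qquad \gamma=2\sqrt\kappa\,\tau.
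\end{equation}
When $V$ is the span of $X_S$, we have $w_j=0$ on $S$. The condition then holds with $\kappa=c^*/c_*$ if the correlation matrix of any $2d$ ideal null $z$-scores has eigenvalues in $[c_*,c^*]$. It places no restriction on $X_S'X_S$ or $X_S'X_{S^c}$.

Ideal signal strength alone cannot ensure recovery. A null may differ from a signal by a tiny vector orthogonal to all other predictors. The ideal scores are then well behaved, but the data cannot tell the two predictors apart. We therefore measure strength in slightly larger models.

Let $\mathcal A=\{A:A\supseteq S,\ |A|\le2d\}$, and put
\[
m_j^A=\|Q_{A\setminus\{j\}}x_j\|,\qquad \um_j=\min\{m_j^A:\ j\in A\in\mathcal A\}.
\]
Thus $\um_j|\beta_j|/\sigma$ is the least absolute mean of the $j$th least squares $z$-score over these correct models.

\begin{theorem}\label{T3}
Suppose that $m_j>0$ for all $j$, and that R$(V,d,\kappa)$ holds with $V$ the span of $X_S$.

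(a) If $d\ge32\kappa s^2$, the intervals (\ref{ci}) have half-widths at most $3\tau/\um_j$. With probability at least $1-\alpha$ they all cover, and
\[
\{j:\um_j|\beta_j|>6\tau\}\subseteq\hat S\subseteq S.
\]

(b) Let $\varrho\ge1$ bound the largest eigenvalue of the correlation matrix of the least squares estimator of $\beta_S$ in every model $A\in\mathcal A$. Put $B=14\kappa\sqrt{\varrho+\kappa}$ and $\theta=48B^2\gamma$. If $d\ge32\kappa B^2s$, then
\begin{equation}\label{learn}
\um\le u\le14\kappa\,\um.
\end{equation}
If also $\um_j|\beta_j|\ge3\theta$ for all $j\in S$, then $\hat T=S$ with probability at least $1-\alpha$.
\end{theorem}

One may always take $\varrho=s$. In part (a), a strong signal is found even when other signals are weak. In part (b), refitting on $\hat T\cup\{j\}$ gives every ideal estimator exactly. For bounded $\kappa$ and $\varrho$, part (b) needs a Riesz condition of order $s$ and signal strength of order $\sqrt{\log(p/\alpha)}$. These are the orders familiar from well-conditioned designs.

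\subsection{Hidden factors}

The subspace in Condition R need not be spanned by predictors.

\begin{theorem}\label{T4}
Suppose that R$(V,d,\kappa)$ holds for some $V$ of dimension at most $h$, with
\[
d\ge2000\kappa\{\kappa s+h+\min(s,h)^2\}.
\]
Then for every $s$-sparse $\beta$, with probability at least $1-3\alpha$,
\[
\|X(\hat b-\beta)\|^2+\gamma\|u(\hat b-\beta)\|_1\le1200\kappa^2s\tau^2+16\sigma^2h.
\]
Moreover, $u\ge\um$.
\end{theorem}

The proof rests on a rank argument, which shows that all but $2h$ of the learned scales are comparable to the unknown $w_j$. The penalty in (\ref{pred}) controls those coordinates, and the constraint $b\in\mathcal B$ controls the exceptions. Taking $V$ to be the span of $X_S$ gives the usual fast prediction rate, with no minimum signal condition, when $d$ is of order $s^2$.

\section{Gaussian designs}

In this section the rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\veps$, and $\Sigma$ is unknown. We take $\alpha=1/p$.

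\subsection{Sample sizes}

Population versions of the least squares quantities are defined by replacing $X'X$ with $n\Sigma$. Let $\psi$ be the least population value of $m_j^A|\beta_j|/\sigma$ over $j\in S\subseteq A$ with $|A|\le n$. Let $\varrho\in[1,s]$ bound the population version of the eigenvalue in Theorem \ref{T3}(b) over the same models.

\begin{corollary}\label{C1}
Suppose that $\Sigma$ is nonsingular and that the conditional correlation matrix of the nulls given the signals has condition number at most $\kappa_0$. There is $C$, depending only on $\kappa_0$, such that each statement below holds with probability at least $1-2/p$. The tuning depends only on $p,\sigma,s,\kappa_0$ and, in (b), on $\varrho$.

(a) If $n\ge Cs^2\log p$ and $\psi\ge C\sqrt{\log p}$, then $\hat S=S$.

(b) If $n\ge Cs\varrho\log p$ and $\psi\ge C\varrho\sqrt{\log p}$, then $\hat T=S$.
\end{corollary}

\begin{corollary}\label{C2}
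Suppose that $\Sigma=FF'+\Gamma$, where $F$ is any $p\times h$ matrix and $\Lambda\preceq\Gamma\preceq\kappa_0\Lambda$ for some diagonal $\Lambda\succeq0$. There is $C$, depending only on $\kappa_0$, such that if
$n\ge C\{s+h+\min(s,h)^2\}\log p$, then with probability at least $1-4/p$,
\[
(\hat b-\beta)'\Sigma(\hat b-\beta)\le C\sigma^2(s\log p+h)/n.
\]
The tuning depends only on $p,\sigma,s,h$ and $\kappa_0$.
\end{corollary}

No condition is placed on the loadings or on the idiosyncratic variances. For $h\lesssim s\log p$ and $p\ge s^2$, the rate is the minimax rate for independent predictors (Raskutti, Wainwright and Yu (2011)). For $h\le\sqrt s$, the required sample size is of order $s\log p$, in place of the quadratic dependence in the guarantee of Kelner et al.\ (2024).

\subsection{Computational limits}

For $2\le\varrho\le s$ and $\psi>0$, draw $S$ uniformly among the sets of size $s$, and put
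\begin{equation}\label{spike}
\Sigma=I_p-\frac{1-1/\varrho}{s}\,1_S1_S',\qquad \beta=b_01_S,\qquad
b_0^2=\frac{\sigma^2\psi^2}{n}\Big(1+\frac{\varrho-1}{s}\Big).
\end{equation}
Here $\Sigma^{-1}=I_p+(\varrho-1)1_S1_S'/s$, and the nulls are independent of each other and of the signals. Hence $\kappa_0=1$, the least signal strength is $\psi$, and $\varrho$ is a valid eigenvalue bound.

Let $\mathrm P_1$ be the resulting law of $(X,y)$. Let $\mathrm P_0$ be the law under which $X$ has independent standard normal entries and $y$ is independent of $X$, with the same marginal law as under $\mathrm P_1$.

\begin{theorem}\label{T5}
Suppose that $p\ge s^3$, and that $n\le s\varrho(\log p)/24$ or $\psi^2\le\varrho^2(\log p)/48$. Then every polynomial $f$ in $(X,y)$ of degree at most
$D=\min\{n,\ s^2(\log p)^2/(144n)\}$ satisfies
\[
(\E_1f-\E_0f)^2\le\frac{\mathrm{Var}_0(f)}{p^{1/6}-1}.
\]
\end{theorem}

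When $\log p\ll n\ll s^2\log p$, the degree $D$ is of larger order than $\log p$. Failure of polynomials of such degree is standard evidence that no polynomial-time test exists (Kunisky, Wein and Bandeira (2019)). It is not a proof of that statement.

A rule that recovers $S$ would give a test. Indeed, on a second sample the sum of the selected predictors has variance $s/\varrho$ under $\mathrm P_1$, while any sum of $s$ predictors has variance $s$ under $\mathrm P_0$. Strength of order $\sqrt{\log p}$ is necessary for every method, even when $\Sigma=I_p$ (Wainwright (2009)). Together, these facts account for all the boundaries in (\ref{regions}).

The theorem also bears on Corollary \ref{C2}. Use (\ref{spike}) with both the sparsity and $\varrho$ equal to $\min(s,h)$, and with $b_0$ a large multiple of $\sigma$. This covariance has the required form, and accurate prediction again gives a test. The same evidence therefore supports the term $\min(s,h)^2\log p$.

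\subsection{Examples}

\noindent\textbf{Example 1.} In the first two simulation designs of Huang et al.\ (2013), each predictor is an independent normal variable plus a combination of two common factors. Corollary \ref{C2} applies to all designs of this form with $h=2$ and $\kappa_0=1$. Its constant does not depend on the loadings.

\medskip\noindent\textbf{Example 2.} Let the signals form a nondegenerate Gaussian Markov chain, independent of a well-conditioned block of nulls. The signal $z$-scores have correlation matrix $I+N$, with $N$ tridiagonal and zero on the diagonal. Alternating signs shows that $I-N$ is also positive definite, so $\varrho\le2$. Thus $n\gtrsim s\log p$ and $\psi\gtrsim\sqrt{\log p}$ suffice, however close the correlations along the chain are to one.

\medskip\noindent\textbf{Example 3.} Take (\ref{spike}) with $\varrho=s$, $n\ge Cs^2\log p$ and $\psi=C\sqrt{\log p}$, and let $s,p\to\infty$. Corollary \ref{C1}(a) recovers $S$. Yet $\E\|X\beta\|^2=nb_0^2\le2\sigma^2\psi^2$, so $\|P_Sy\|^2=O_P\{\sigma^2(s+\log p)\}$. Any criterion that charges a fixed multiple of $\sigma^2\log p$ per variable therefore prefers the empty model to $S$, with probability tending to one. Here even exhaustive penalized subset selection is not sticky.

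\section{Discussion}

Under a Riesz condition on the null residuals, the two quantities singled out by Huang et al.\ (2013) do govern selection, once they are evaluated over moderately enlarged models. The obstacle to efficient computation is strong dependence among the signal $z$-scores. Example 2 has raw correlations near one and is easy. The signals in (\ref{spike}) have raw correlations of order $1/s$ and appear to be hard.

Several limitations remain. The constants are conservative, the tuning uses bounds that may be unknown in practice, and we have not studied the methods numerically. Our error control is familywise, so it does not exploit the lower thresholds that false discovery control can permit. The lower bound covers only low-degree polynomials, and we do not show that the terms linear in $h$ are necessary. Finally, we do not know whether efficient selection remains possible when both the signals and the nulls are arbitrarily collinear and only the angle between the two blocks is bounded below.

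\section{Appendix}

We use repeatedly that, for fixed vectors $a_1,\ldots,a_p$, the event $\{|a_j'\veps|\le\tau\|a_j\|$ for all $j\}$ has probability at least $1-\alpha$.

\medskip\noindent\textbf{Verification of (\ref{dual}).}
For fixed $j$, the right side of (\ref{dual}) is the support function of the symmetric compact convex set
\[
\{X'r-a:\ \|r\|\le1,\ a_j=0,\ |a_k|\le\lam u_k\mbox{ for }k\ne j\}.
\]
The inequality holds for all $v$ exactly when this set contains $u_j$ times the $j$th unit vector. That is (\ref{adm}).

\medskip\noindent\textbf{Proof of Theorem \ref{T1}.}
Work on the event $\max_j|r_j'\veps|\le\tau$, on which $\beta\in\mathcal B$. For any $b\in\mathcal B$ and $\delta=b-\beta$, we have $|r_j'X\delta|\le2\tau$. By (\ref{adm}),
\begin{equation}\label{sup}
u_j|\delta_j|\le2\tau+\lam\|u\delta\|_1.
\end{equation}
Take $b=\check b$. Since $\|u\check b\|_1\le\|u\beta\|_1$,
\[
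\|u\delta\|_1\le2\|u\delta_S\|_1\le4s\tau+2\eta\|u\delta\|_1.
\]
Hence $\|u\delta\|_1\le8s\tau$, and
\[
|u_j(\hat\beta_j-\beta_j)-r_j'\veps|=\Big|\sum_{k\ne j}r_j'x_k\delta_k\Big|\le\lam\|u\delta\|_1\le8\eta\tau.
\]
Coverage follows. The inclusions follow from coverage and $1+8\eta\le3$.

\medskip\noindent\textbf{Proof of Theorem \ref{T2}.}
We have $\tilde r_j'x_j=m_j$, and $\tilde r_j'x_k=0$ for $k\in S_j$. By (c), $m$ is admissible, so $u\ge m$.

Fix $j$ and write $x_j=m_j\tilde r_j+\sum_{l\in S_j}a_lx_l$. Multiplying by $\tilde r_l'$ gives
\[
a_lm_l=\tilde r_l'x_j-m_j\tilde r_l'\tilde r_j.
\]
If $j\in S$, the first term vanishes. If $j\notin S$, the second vanishes and (c) bounds the first. In both cases $|a_l|m_l\le m_j$. Put $t=\max_lu_l/m_l$. Multiplying the expansion of $x_j$ by $r_j'$ gives
\[
1\le u_j/m_j\le r_j'\tilde r_j+\eta t.
\]
Therefore $t\le1/(1-\eta)$ and $\|r_j-\tilde r_j\|^2\le2\eta t\le3\eta$.

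With probability at least $1-2\alpha$, the event of Theorem \ref{T1} holds and $|(r_j-\tilde r_j)'\veps|\le\sqrt{3\eta}\,\tau$ for all $j$. Since $m_j(\tilde\beta_j-\beta_j)=\tilde r_j'\veps$ and $1-\eta\le m_j/u_j\le1$,
\[
m_j|\hat\beta_j-\tilde\beta_j|\le(8\eta+\eta+\sqrt{3\eta})\tau\le7\sqrt\eta\,\tau.
\]

\medskip
The next two lemmas assume R$(V,d,\kappa)$ with $\dim V\le h$, and the tuning (\ref{tune}). The first is a Carath\'eodory-type rounding. It makes a vector sparse without changing its fit in $V$.

\begin{lemma}\label{L1}
For every $v\in\R^p$ and every index set $T$, there is $\bar v$ with $\bar v_T=v_T$, with at most $d+h+1$ nonzero entries outside $T$, and with
\[
\|X(v-\bar v)\|\le\lam\|wv_{T^c}\|_1.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $L=\|wv_{T^c}\|_1$ and $I=\{k\notin T:v_k\ne0,\ w_k|v_k|\le L/d\}$. Consider the vectors $\bar v$ that agree with $v$ outside $I$ and satisfy
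\[
\bar v_kv_k\ge0,\quad w_k|\bar v_k|\le L/d\quad(k\in I),\qquad
\|w\bar v_{T^c}\|_1=L,\qquad P_VX\bar v=P_VXv.
\]
The signs are fixed, so this is a polyhedron. It contains $v$ and contains no line. Choose a vertex $\bar v$.

Apart from the bounds on single coordinates, there are at most $h+1$ equations. So at most $h+1$ coordinates in $I$ are neither zero nor at a finite upper bound. If $L>0$, at most $d$ coordinates outside $T$ satisfy $w_k|\bar v_k|\ge L/d$. If $L=0$, every nonzero coordinate outside $T$ lies in $I$ and has no finite upper bound. This proves the support bound.

Put $z=v-\bar v$. Then $Xz=Q_VXz$, $\|wz\|_\infty\le L/d$ and $\|wz\|_1\le2L$. Coordinates with $w_k=0$ do not affect $Q_VXz$, by (\ref{R}). Each extreme point of $\{a:\|a\|_\infty\le L/d,\ \|a\|_1\le2L\}$ has at most $2d$ nonzero entries, and hence norm at most $L\sqrt{2/d}$. Convexity and (\ref{R}) give $\|Xz\|\le L\sqrt{2\kappa/d}$.

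\begin{lemma}\label{L2}
If $d\ge2s+h+1$, then $u\ge\um\ge w$. If also $\lam\sqrt h\le1/4$, then the set $J=\{j:u_j>3\sqrt\kappa\,w_j\}$ has at most $2h$ elements.
\end{lemma}

\noindent\textbf{Proof.}
For $j\in A$, the number $m_j^A$ is the minimum of $\|Xv\|$ over $v$ supported on $A$ with $v_j=1$. Thus (\ref{R}) gives $\um\ge w$.

Given $v$ and $j$, apply Lemma \ref{L1} with $T=S\cup\{j\}$. Then $\bar v$ is supported on a member of $\mathcal A$ containing $j$, so
\[
\um_j|v_j|\le\|X\bar v\|\le\|Xv\|+\lam\sum_{k\ne j}\um_k|v_k|.
\]
By (\ref{dual}), $\um$ is admissible. Hence $u\ge\um$.

If $h=0$, then $u_j\le\|x_j\|\le\sqrt\kappa\,w_j$ and $J$ is empty. Otherwise, suppose that $J$ contains a set $I$ of size $2h$. Let $R$ and $Z$ have columns $r_j$ and $x_j/u_j$, $j\in I$. By (\ref{adm}),
\[
\|R'Z-I_{2h}\|_F\le2h\lam\le\sqrt h/2.
\]
By (\ref{R}) and the definition of $J$, the operator norm of $Q_VZ$ is at most $1/3$. Hence $\|R'Q_VZ\|_F\le\sqrt{2h}/3$, and
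\[
\|R'P_VZ-I_{2h}\|_F\le(1/2+\sqrt2/3)\sqrt h<\sqrt h.
\]
This is impossible, because $R'P_VZ$ has rank at most $h$.

\medskip\noindent\textbf{Proof of Theorem \ref{T3}.}
In both parts the hypotheses of Lemma \ref{L2} hold with $h=s$. In (a) we also have $\lam s\le1/4$, so the result follows from $u\ge\um$ and Theorem \ref{T1}.

For (b), note that $\lam B\sqrt s\le1/4$. We first bound $u$ from above. Fix $A\in\mathcal A$. The matrix $X_A$ has full column rank, by (\ref{R}) and the positivity of the $m_j$.

For $v$ supported on $A$, the number $m_j^Av_j$ is the inner product of $Xv$ with the unit vector $Q_{A\setminus\{j\}}x_j/m_j^A$. The Gram matrix of these unit vectors is the correlation matrix of the least squares estimator. Thus the largest eigenvalue of its signal block is
\begin{equation}\label{var}
\max\{\|m^Av_S\|^2/\|Xv\|^2:\ v\ne0\mbox{ supported on }A\}\le\varrho.
\end{equation}
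For nulls, $m_k^A\le m_k\le\sqrt\kappa\,w_k$. Together with (\ref{R}), this gives
\begin{equation}\label{two}
\|wv\|\le\|Xv\|,\qquad \|m^Av\|\le\sqrt{\varrho+\kappa}\,\|Xv\|.
\end{equation}
Put $t=\max_{j\in A}u_j/m_j^A$. Splitting the coordinates according to $J$, which has at most $2s$ elements, we obtain
\[
\lam\|uv\|_1\le\lam\big\{3\sqrt{2\kappa d}+t\sqrt{2s(\varrho+\kappa)}\big\}\|Xv\|\le(6\kappa+t/2)\|Xv\|.
\]
Choose $j$ attaining $t$, and $v$ supported on $A$ with $v_j=1$ and $\|Xv\|=m_j^A$. Then (\ref{dual}) gives $t\le1+6\kappa+t/2$. Hence $t\le14\kappa$, which proves (\ref{learn}).

By (\ref{two}), $\|uv\|\le B\|Xv\|$ for $v$ supported on any member of $\mathcal A$. Lemma \ref{L1} now shows that, for every $v\in\R^p$ and every $U\supseteq S$ with $|U|\le2s$,
\begin{equation}\label{RE}
\|uv_U\|\le B\big(\|Xv\|+\lam\|uv_{U^c}\|_1\big).
\end{equation}

We turn to the iteration. Work on the event $\max_j|\tilde r_j'\veps|\le\tau$, and let $\tilde b$ be the least squares estimator supported on $S$. Then
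\[
|x_k'Q_S\veps|\le\gamma u_k/2\quad(k\notin S),\qquad
u_j|\tilde b_j|\ge\um_j|\beta_j|-\tau\ge2\theta\quad(j\in S).
\]
Suppose that the current set $T$ has $\Delta=|S\triangle T|\le s$, as it does at the start. Let $b$ solve (\ref{iter}), and put $\delta=b-\tilde b$, $U=S\cup T$ and $a=\|u\delta_U\|$. Comparing the criterion at $b$ and at $\tilde b$ gives
\[
\tfrac12\|X\delta\|^2\le\tfrac\gamma2\|u\delta_{S^c}\|_1+\gamma\|u\delta_{S\setminus T}\|_1-\gamma\|u\delta_{U^c}\|_1.
\]
Therefore
\[
\|X\delta\|^2+\gamma\|u\delta_{U^c}\|_1\le2\gamma\sqrt\Delta\,a.
\]
By (\ref{RE}) and $\lam B\sqrt s\le1/4$, we have $a\le B(2\gamma\sqrt\Delta\,a)^{1/2}+a/2$. It follows that
\[
a\le8B^2\gamma\sqrt\Delta,\qquad \|u\delta_{U^c}\|_1\le16B^2\gamma\Delta.
\]
Every index misclassified by the updated set has $u_j|\delta_j|\ge\theta$. The number of such indices is at most
\[
a^2/\theta^2+\|u\delta_{U^c}\|_1/\theta\le\Delta/36+\Delta/3\le\Delta/2.
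\]
After $\lfloor\log_2s\rfloor+1$ updates, none remains.

\medskip\noindent\textbf{Proof of Theorem \ref{T4}.}
The bound on $d$ implies the hypotheses of Lemma \ref{L2}, and also
\begin{equation}\label{small}
\lam\{2\min(s,h)+3\sqrt{\kappa s}\}\le1/8.
\end{equation}
With probability at least $1-3\alpha$,
\[
\beta\in\mathcal B,\qquad |\veps'Q_Vx_k|\le\gamma u_k/2\ \mbox{ for all }k,\qquad \|P_V\veps\|\le\sigma\sqrt h+\tau.
\]
Work on this event and put $\delta=\hat b-\beta$. Lemma \ref{L1} with $T=S$, followed by (\ref{R}), gives $\|w\delta_S\|\le\|X\delta\|+\lam\|u\delta\|_1$. Use this on $S\setminus J$, and use (\ref{sup}) on $S\cap J$. By (\ref{small}),
\[
\|u\delta_S\|_1\le2s\tau+3\sqrt{\kappa s}\,\|X\delta\|+\tfrac18\|u\delta\|_1.
\]
Comparing the criterion (\ref{pred}) at $\hat b$ and at $\beta$ gives
\[
\tfrac12\|X\delta\|^2+\tfrac\gamma2\|u\delta\|_1\le\|P_V\veps\|\,\|X\delta\|+2\gamma\|u\delta_S\|_1.
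\]
Combine the last two displays and use $xz\le x^2+z^2/4$. This yields
\[
\|X\delta\|^2+\gamma\|u\delta\|_1\le16\gamma s\tau+8\|P_V\veps\|^2+288\gamma^2\kappa s\le1200\kappa^2s\tau^2+16\sigma^2h.
\]

\medskip\noindent\textbf{Proof of Corollary \ref{C1}.}
For $k\le n$, the singular values of an $n\times k$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). Whiten each set of at most $3d$ columns and take a union bound. If $n\ge C_0d\log p$ for an absolute constant $C_0$, then with probability at least $1-1/p$,
\[
\tfrac12n\,v'\Sigma v\le\|Xv\|^2\le2n\,v'\Sigma v\quad\mbox{for all $3d$-sparse }v.
\]
Minimizing over $v_S$ gives Condition R for the span of $X_S$, with $\kappa=4\kappa_0$. Minimizing subject to $v_j=1$ shows that each $(m_j^A)^2$ is within a factor two of its population value. By (\ref{var}), $4\varrho$ is a valid sample eigenvalue bound. Apply Theorem \ref{T3} conditionally on $X$, with the smallest $d$ allowed in each part. For large $C$ we have $2d\le n$, so the models in $\mathcal A$ are among those defining $\psi$ and $\varrho$.

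\medskip\noindent\textbf{Proof of Corollary \ref{C2}.}
Take $\kappa=4\kappa_0$ and the smallest $d$ allowed in Theorem \ref{T4}. Write $X=GF'+W$, where $G$ and $W$ are independent, with rows $N(0,I_h)$ and $N(0,\Gamma)$. The same union bound shows that, with probability at least $1-1/p$,
\[
\tfrac12n(\|a\|^2+v'\Gamma v)\le\|Ga+Wv\|^2\le2n(\|a\|^2+v'\Gamma v)
\]
for all $a\in\R^h$ and all $2d$-sparse $v$. Minimizing over $a$ gives Condition R for the column space of $G$, with $w_j^2=n\Lambda_{jj}/2$. Hence Theorem \ref{T4} applies. Denote its bound by $K$ and put $\delta=\hat b-\beta$.

Repeat the proof of Lemma \ref{L1} for $v=\delta$ and $T=\emptyset$, replacing the equations $P_VX\bar v=P_VXv$ by $F'\bar v=F'v$. This gives a $2d$-sparse $\bar\delta$ such that $z=\delta-\bar\delta$ satisfies $Xz=Wz$ and $z'\Sigma z=z'\Gamma z$. Both $\|Wv\|^2$ and $nv'\Gamma v$ are at most $\kappa\|wv\|^2$ for $2d$-sparse $v$. So the convexity step bounds both $\|Xz\|$ and $(nz'\Sigma z)^{1/2}$ by $\lam\|w\delta\|_1$. Consequently,
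\[
(n\delta'\Sigma\delta)^{1/2}\le\sqrt2\|X\bar\delta\|+\lam\|w\delta\|_1\le\sqrt2\|X\delta\|+3\lam\|u\delta\|_1.
\]
Finally, $\|X\delta\|^2\le K$ and $\lam^2\|u\delta\|_1^2\le K^2/(2d\tau^2)\le K$. This proves the claim.

\medskip\noindent\textbf{Proof of Theorem \ref{T5}.}
We use the Hermite method of Bandeira, Kunisky and Wein (2020). Scale $y$ to have unit variance. Given $S$, a row of $(X,y)$ is $N(0,I+M_S)$, where
\[
M_S=-a\,vv'+c(ve'+ev'),\qquad a=1-1/\varrho,\qquad
c^2=\frac{b_0^2s/\varrho^2}{\sigma^2+b_0^2s/\varrho}.
\]
Here $v=1_S/\sqrt s$ and $e$ is the coordinate vector of the response. By (\ref{spike}) and the hypothesis,
\begin{equation}\label{cb}
nc^2/s\le\min\{n/(s\varrho),\ 2\psi^2/\varrho^2\}\le(\log p)/24.
\end{equation}

Let $H_\nu$ be the orthonormal Hermite polynomials under $\mathrm P_0$, and put $N_D=\sum_{|\nu|\le D}(\E_1H_\nu)^2$. By the Cauchy--Schwarz inequality,
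\[
(\E_1f-\E_0f)^2\le(N_D-1)\mathrm{Var}_0(f).
\]
Write $\E_M$ for expectation when the rows are $N(0,I+M)$. The Hermite generating function shows that $\E_MH_\nu$ vanishes for odd $|\nu|$, and is otherwise a homogeneous polynomial of degree $|\nu|/2$ in $M$. For small $M$ and $\tilde M$, Parseval's identity and a Gaussian integral give
\[
\sum_\nu\E_MH_\nu\,\E_{\tilde M}H_\nu=\det(I-M\tilde M)^{-n/2}.
\]
Comparing homogeneous parts, we find that $N_D$ is the expected sum of the coefficients of $t^k$, $k\le D/2$, in $\det(I-tM_SM_{\tilde S})^{-n/2}$. Here $\tilde S$ is an independent copy of $S$.

Let $\ell=|S\cap\tilde S|$ and $\rho=\ell/s$. The nonzero eigenvalues of $M_SM_{\tilde S}$ are among $\mu_1^2,\mu_2^2$, where $\mu_1,\mu_2$ are the eigenvalues of
\[
\begin{pmatrix}-a&c\\c&0\end{pmatrix}\begin{pmatrix}\rho&0\\0&1\end{pmatrix}.
\]
These are real, and $\mu_1^2+\mu_2^2\le\rho^2+2c^2\rho$. For $k\le D/2\le n/2$, the coefficient of $t^k$ in $\prod_{i=1}^2(1-t\mu_i^2)^{-n/2}$ is at most $n^k(\mu_1^2+\mu_2^2)^k/k!$. Since $(2k)!/k!\le D^k$, the sum of these coefficients is at most
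\[
e^{2nc^2\rho}\sum_{k\le D/2}\frac{(n\rho^2)^k}{k!}\le\exp\big(2nc^2\rho+\rho\sqrt{nD}\big)\le p^{\ell/6}.
\]
The last step uses (\ref{cb}) and the definition of $D$. The overlap equals $\ell$ with probability at most $(s^2/p)^\ell\le p^{-\ell/3}$. Hence $N_D-1\le\sum_{\ell\ge1}p^{-\ell/6}=1/(p^{1/6}-1)$.

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. \textit{Innovations in Theoretical Computer Science}.
\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \textit{Ann. Statist.} \textbf{37}.
\item Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. \textit{Conference on Learning Theory}.
\item Cho, H. and Fryzlewicz, P. (2012). High dimensional variable selection via tilting. \textit{J. R. Statist. Soc.} B \textbf{74}.
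\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \textit{Handbook of the Geometry of Banach Spaces}, Vol. 1.
\item Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \textit{J. Econometrics} \textbf{216}.
\item Huang, J., Ma, S., Zhang, C.-H. and Zhou, Y. (2013). Semi-penalized inference with direct false discovery rate control in high-dimensions. arXiv:1311.7455.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \textit{J. Mach. Learn. Res.} \textbf{15}.
\item Jia, J. and Rohe, K. (2012). Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584.
\item Juditsky, A. and Nemirovski, A. (2011a). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. \textit{Math. Program.} \textbf{127}.
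\item Juditsky, A. and Nemirovski, A. (2011b). Accuracy guarantees for $\ell_1$-recovery. \textit{IEEE Trans. Inform. Theory} \textbf{57}.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \textit{Conference on Learning Theory}.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \textit{IEEE Trans. Inform. Theory} \textbf{57}.
\item Vats, D. and Baraniuk, R. G. (2013). Swapping variables for high-dimensional sparse regression with correlated measurements. arXiv:1312.1706.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \textit{IEEE Trans. Inform. Theory} \textbf{55}.
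\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \textit{Ann. Statist.} \textbf{38}.
\item Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \textit{Ann. Statist.} \textbf{36}.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \textit{J. R. Statist. Soc.} B \textbf{76}.
\item Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \textit{Bernoulli} \textbf{19}.
\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \textit{Conference on Learning Theory}.
\end{description}

\end{document}
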